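# Dissonance in the Latent Space: The Exact Cost of Learning Signed Interactions from Responses Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In the additive influence model of Wu et al. (2023), each of $d$ entities responds to a kernel-weighted sum of signals, which an unknown link $g$ extracts from the entities' features. Their central guarantee is that the interaction matrix can be learned from $n\ge d$ rounds of responses, using neither $g$ nor the features. Their kernels are positive semidefinite. We ask how far the guarantee extends when negative eigenvalues are allowed.

For signed inner product kernels we prove matching upper and lower bounds. Let $m\ge3$ be the order of the first nonzero higher cumulant of the signal. Learning from responses takes order $d^{m-2}$ rounds for a generic latent distribution and order $d^{m-1}$ for one with a mirror symmetry. Even a linear link can therefore need $d^3$ rounds. Among unit-variance $L$-Lipschitz links of $k$ features, the largest $m$ is $k\ln L+(3.71\ldots+o(1))(k\ln L)^{1/3}$, so no fixed polynomial in $d$ suffices for all Lipschitz links. The lower bounds are information-theoretic. In contrast, an estimator that reads the features is consistent however slowly $n$ grows.

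## 1 Introduction

We study how to learn interactions among many entities, such as stocks or social network accounts. Wu et al. [1] model the response of entity $i$ in round $t$ as

$$
y_{t,i}=\sum_{j\le d}K_{ij}\,g(x_{t,j})+\xi_{t,i},\qquad K_{ij}=\kappa(z_i,z_j),\tag{1}
$$

where the $z_i$ are latent positions and the $x_{t,j}$ are features. They first estimate $K$ from the responses and then pass the estimate to a learner for $g$. Their Proposition 4.1 justifies the first stage for Gaussian, inverse multi-quadratic (IMQ) and inner product kernels. A remark in their Appendix B attributes this success to eigenvalue decay alone.

The argument also uses the identity $\sqrt{K^2}=K$. This fails when $K$ has a negative eigenvalue, as happens when similar entities compete and good news for one is bad news for its neighbors. Removing positivity raises two challenges.

**1. Second moments lose the signs.** The responses have covariance $K^2+\sigma^2I$, so the signs must be read from higher moments.

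**2. Aggregation erases higher moments.** Each response sums $d$ independent signals and is nearly Gaussian. Its small non-Gaussian part reveals the signs only to the extent that the cloud of latent positions is asymmetric.

**Our approach & contributions.** We quantify both effects exactly.

- We prove that learning from responses needs order $d^{m-2}$ rounds, and order $d^{m-1}$ under a mirror symmetry. Below these thresholds, positivity cannot even be tested. Up to logarithms, the first bound also holds for distinguishing a Gaussian or IMQ kernel matrix from its sign changes.
- We match both thresholds for signed inner product kernels with a polynomial-time algorithm that does not know $g$. It works for symmetric latent distributions because a finite sample of positions is never quite symmetric.
- We determine, to second order, how many cumulants of a Lipschitz link can vanish. Monotone functions of the sum of the features attain the bound.
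- We show that reading the features removes the obstruction.

## 2 Related work and comparison

Signed inner product kernels underlie the generalised random dot product graph [2]. The sign ambiguity in recovering a symmetric graph filter from its output covariance is known. Shafipour et al. [3] address it using several input processes with different covariances, whereas model (1) supplies only one.

Resolving a rotation by higher cumulants is the principle of independent component analysis (ICA) [4]. Optimal rates for square mixing matrices appear in [5], and low-dimensional ICA with many sources can require exponentially many samples [6]. Here $d$ sources are mixed into $O(1)$ dimensions, but the rows and columns of $K$ share their latent positions. This makes the cost polynomial for each link.

*Sources of our techniques.* The order $d^{2-m}$ for the divergence of an i.i.d. sum from the Gaussian is known from the entropic central limit theorem [7]. Our comparison lemma is an Edgeworth expansion in the style of [8]. That the first mismatched moment sets the sample size is familiar from multi-reference alignment [9]. Hard instances that match Gaussian moments appear in [10], and [11] obtains them as piecewise linear images of a Gaussian input. Our inputs are bounded, which forces an exponentially large Lipschitz constant. Link-dependent exponents also govern single-index learning [12, 13], but those barriers are computational.

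**Remark.** *(i) What is new.* To our knowledge, the two thresholds, the use of sampling asymmetry to attain the second, and the sharp Lipschitz extremal result are new. *(ii) Scope.* We do not contradict Proposition 4.1 of [1], whose kernels are positive semidefinite. For kernels of infinite rank we prove only a lower bound.

## 3 Problem definition

**Notations.** For symmetric $A$, let $|A|=\sqrt{A^2}$. For a matrix $Q$ and a tensor $T$, the tensor $Q\cdot T$ is obtained by applying $Q$ in every mode. If $F\in\mathbb R^{d\times r}$ has rows $f_j$, put $M_l(F)=\frac1d\sum_j f_j^{\otimes l}$. Unless stated otherwise, limits are taken as $d\to\infty$, and $a\ll b$ means $a/b\to0$. Constants $c,C$ may depend on the fixed model parameters, but not on $n$, $d$ or $\sigma$.

**The learning problem.** We observe $n$ rounds of (1), written $y_t=Ks_t+\xi_t$ with $s_{t,j}=g(x_{t,j})$. Let $Y$ have rows $y_t$. A *response-only* estimator is a function of $Y$. The pairs $(K,g)$ and $(-K,-g)$ generate the same data, so the loss is

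$$
\operatorname{dist}(\hat K,K)=d^{-1}\min\{\|\hat K-K\|_F,\ \|\hat K+K\|_F\}.
$$

**Model assumptions.** Positions, features and noise are mutually independent.

- *(A.1)* The features are i.i.d. uniform on $[-1,1]^k$. The positions are i.i.d. from a law $\mathcal D$ whose density is bounded above and below on a convex body in $\mathbb R^r$, with $r\ge2$ and $\mathbb Ezz^{\mathsf T}=I$.
- *(A.2)* The link belongs to $\mathcal G(L,k)$, the set of $L$-Lipschitz functions with $\mathbb Eg=0$ and $\mathbb Eg^2=1$.
- *(A.3)* The noise is i.i.d. $N(0,\sigma^2)$ with $1\le\sigma\le\sqrt d$.
- *(A.4)* The kernel is $\kappa(z,z')=z^{\mathsf T}Bz'$. The unknown $B$ belongs to the set $\mathcal B$ of symmetric matrices with singular values in $[1,5]$.

App. A discusses the normalizations. Let $\gamma_l$ be the $l$-th cumulant of $g(x)$, and define

$$
m(g)=\min\{l\ge3:\gamma_l\ne0\},\qquad m^*(L,k)=\max_{g\in\mathcal G(L,k)}m(g).
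$$

Let $T_l=\mathbb Ez^{\otimes l}$. We call $\mathcal D$ *$l$-rigid* if $\pm I$ are the only orthogonal matrices $Q$ with $Q\cdot T_l=\pm T_l$. We call it *$l$-mirrored* if $Q\cdot T_l=T_l$ for some symmetric orthogonal $Q\ne\pm I$. For $l\ge3$, rigidity holds for almost every value of $T_l$ (Lemma C.1). Uniform laws on centered cubes and balls are mirrored for every $l$.

## 4 Our bounds and algorithms

Sec. 4.1 treats a fixed link, Sec. 4.2 finds the hardest link, and Sec. 4.3 brings in the features. Proofs are in Apps. B–E.

### 4.1 Learning signed interactions from responses

We begin with the intuition. Let $Z$ have rows $z_j$, and set

$$
\hat\Sigma=Z^{\mathsf T}Z/d,\qquad F=Z\hat\Sigma^{-1/2},\qquad U=F/\sqrt d,\qquad A=\hat\Sigma^{1/2}B\hat\Sigma^{1/2}.
$$

Then $U$ has orthonormal columns and $K=FAF^{\mathsf T}$. If a symmetric orthogonal $Q$ commutes with $A$, then $FAQF^{\mathsf T}$ is symmetric and has the same square as $K$. Telling the two apart amounts to telling the law of $U^{\mathsf T}s_t$ from that of $QU^{\mathsf T}s_t$. Their $l$-th cumulant tensors differ by

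$$
\gamma_l\,d^{1-l/2}\big(M_l(F)-Q\cdot M_l(F)\big).
$$

At $l=m(g)$, the bracket has constant order for a rigid distribution. For a mirrored one it can be as small as the sampling error $d^{-1/2}$.

**Proposition 4.1.** *Fix $g$ and let $m=m(g)$. Suppose that $n\ll d^{m-2}$, or that $\mathcal D$ is $m$-mirrored and $n\ll d^{m-1}$. Then every response-only estimator satisfies*

$$
\sup_{B\in\mathcal B}\Pr[\operatorname{dist}(\hat K,K)>1]\ge\tfrac12-o(1).
$$

*Every response-only test of whether $B$ is positive definite also has worst-case error probability at least $\frac12-o(1)$. Both statements hold even if $g$, $\sigma$, $\mathcal D$ and $Z$ are revealed.*

The matching algorithm inserts an orthogonal correction into the estimator of [1]. Taking $\hat O=I$ below gives their truncated square root at rank $r$.

**Algorithm 1 (input: $Y$, $r$ and $m^*$).**

1. Let $\hat U$ hold the top $r$ eigenvectors of $Y^{\mathsf T}Y$. Set $\hat F=\sqrt d\,\hat U$, $v_t=\hat U^{\mathsf T}y_t/d$ and $\hat S=(\frac1n\sum_tv_tv_t^{\mathsf T})^{1/2}$.
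2. For $3\le l\le m^*$, compute the $l$-th cumulant tensor $\hat C_l$ of the empirical law of the vectors $\hat S^{-1}v_t$.
3. Over a $1/d$-net of the $r\times r$ orthogonal matrices, find a minimizer $\hat O$ of
$$
\Psi(O)=\max_{3\le l\le m^*}\ \min_{b\in\mathbb R}\big\|\hat C_l-b\,O\cdot M_l(\hat F)\big\|_F.
$$
4. Return $\hat K=\hat F\hat S\hat O\hat F^{\mathsf T}$.

**Proposition 4.2.** *Fix $g$ and let $m=m(g)$. Suppose that $n\gg d^{m-1}$, or that $\mathcal D$ is $m$-rigid and $n\gg d^{m-2}$. Then Algorithm 1 has $\operatorname{dist}(\hat K,K)\to0$ in probability, uniformly over $B\in\mathcal B$. If $n\gg d^{m^*-1}$, the convergence is also uniform over $g\in\mathcal G(L,k)$.*

For fixed $r$ and $m^*$ the running time is polynomial. The next result shows that the obstruction is not special to finite rank.

**Proposition 4.3.** *Replace (A.4) by the assumption that $\kappa$ is a fixed symmetric real-analytic function on $\mathbb R^r\times\mathbb R^r$. With probability $1-o(1)$ over the positions, the following holds for every symmetric $K'$ with $K'^2=K^2$. The laws of $Y$ under $K$ and $K'$ have total variation distance at most $(\ln d)^C\sqrt{n/d^{m(g)-2}}$.*

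For example, reversing the sign of the leading eigenvalue gives $\operatorname{dist}(K',K)\ge2\sigma_2(K)/d$, where $\sigma_2$ is the second singular value. For Gaussian and IMQ kernels this stays bounded away from zero, since the spectrum of $K/d$ converges to that of the kernel operator [14].

### 4.2 The hardest $g(\cdot)$

To match about $m$ Gaussian moments, $g$ must reach height about $\sqrt{2m}$. The same moments allow probability only about $e^{-m}$ at that height. But an $L$-Lipschitz function stays near its maximum on a set of volume about $L^{-k}$. This suggests $m\lesssim k\ln L$, and we show that it is sharp.

**Proposition 4.4.** *The number $m^*(L,k)$ is finite. Let $-a_1=-2.338\ldots$ be the largest zero of the Airy function. For fixed $k$, as $L\to\infty$,*

$$
m^*(L,k)=k\ln L+\big(2^{2/3}a_1+o(1)\big)(k\ln L)^{1/3}.
$$

*The same formula holds if $g$ is restricted to nondecreasing functions of $x_1+\dots+x_k$.*

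Applying Proposition 4.1 to a link with $m(g)=m^*$, together with the uniform part of Proposition 4.2, gives our main result.

**Theorem 4.5.** *Let $\mathcal D$ be invariant under reflection in a hyperplane through the origin. Response-only estimation that is consistent uniformly over $\mathcal B\times\mathcal G(L,k)$ is possible when $n\gg d^{m^*-1}$ and impossible when $n\ll d^{m^*-1}$. The exponent $m^*=m^*(L,k)$ obeys Proposition 4.4.*

### 4.3 Reading the features

Any function of the features that correlates with $g$ exposes the signs through a cross moment. It is not necessary to estimate $g$ accurately.

**Proposition 4.6.** *If $n\to\infty$ at any rate, an estimator that uses the features achieves $\operatorname{dist}(\hat K,K)=O_P(n^{-1/2}+d^{-1})$, uniformly over $\mathcal B\times\mathcal G(L,k)$.*

## 5 Evaluation

We report no experiments. The table evaluates the thresholds for three links, each centered and scaled. An entry $\omega(1)$ means that any diverging $n$ suffices.

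| Link | $m$ | Responses, $B\succ0$ promised | Responses, rigid $\mathcal D$ | Responses, mirrored $\mathcal D$ | With features |
|---|---|---|---|---|---|
| $x_1^2$ | 3 | $\omega(1)$ | $d$ | $d^2$ | $\omega(1)$ |
| $x_1$ | 4 | $\omega(1)$ | $d^2$ | $d^3$ | $\omega(1)$ |
| Hardest | $m^*$ | $\omega(1)$ | $d^{m^*-2}$ | $d^{m^*-1}$ | $\omega(1)$ |

The column for $B\succ0$ follows from Step 1 of App. C.2.

A downstream learner for $g$ cannot repair a wrong sign. Decompose any fitted link $\hat g$ into a constant, a multiple of $g$, and an orthogonal remainder. On a fresh round, with links applied entity by entity, this gives

$$
\mathbb E\|Kg(x_t)-\hat K\hat g(x_t)\|^2\ge\min_b\|K-b\hat K\|_F^2.
$$

For $B=\operatorname{diag}(4,-2)$ and $\hat K=|K|$, the right side is asymptotically $64\%$ of the predictable variance $\|K\|_F^2$.

## 6 Conclusion

Learning interactions from responses alone extends to signed inner product kernels, but its worst-case cost rises to $d^{m^*-1}$ rounds, with $m^*\sim k\ln L$. When positivity is in doubt, the responses can supply the eigenspaces, and the features should supply the signs. A matching upper bound for kernels of infinite rank remains open.

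---

## A Additional notes on problem definition

The normalizations $\mathbb Ezz^{\mathsf T}=I$ and $\mathbb Eg^2=1$ are absorbed into $B$. The interval $[1,5]$ only fixes a scale and a condition number. If $B\succ0$, then (A.4) is the inner product kernel of [1] at the positions $B^{1/2}z_i$. Thus one of the two hypotheses in Proposition 4.1 lies within their setting.

The class $\mathcal G(L,k)$ is bounded and, by Arzelà–Ascoli, compact in the uniform norm. Each $m(g)$ is finite because a bounded variable cannot have all the moments of a Gaussian.

We have $\hat\Sigma=I+O_P(d^{-1/2})$. We work on the event $\|\hat\Sigma-I\|_2\le1/2$, where the rows of $F$ are bounded and the singular values of $A$ lie between two positive constants.

## B Lower bounds

### B.1 Background

Let $H$ be the Hellinger distance, that is, the $L^2$ distance between square roots of densities. It dominates total variation, and it does not increase when the same random map is applied to both variables. Its square is jointly convex and is subadditive over products. The next two lemmas are proved in App. E.

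**Lemma B.1.** *Let $U,U'\in\mathbb R^{d\times R}$ have orthonormal columns and rows $u_j,u_j'$ of norm at most $\beta$, where $d\beta^2\le(\ln d)^{O(1)}$. Let $s$ have i.i.d. coordinates distributed as $g(x)$, and let $G\sim N(0,I_R)$ be independent of $s$. Put $m=m(g)$, $\eta=d^{-2}$ and $W_U=(U^{\mathsf T}s+\eta G)/\sqrt{1+\eta^2}$. For large $d$,*

$$
H(W_U,G)\le CR^C\beta^{m-2},
$$

$$
H(W_U,W_{U'})\le CR^C\Big(\Big\|\sum_ju_j^{\otimes m}-\sum_j(u_j')^{\otimes m}\Big\|_F+\beta^{m-1}\Big).
$$

If $D\in\mathbb R^{d\times R}$ has $\|D\|_2\le d^2$, then (A.3) lets us write $\xi=\eta DG+\xi'$ with $\xi'$ an independent Gaussian vector. Hence

$$
H(DU^{\mathsf T}s+\xi,\ DU'^{\mathsf T}s+\xi)\le H(W_U,W_{U'}).\tag{2}
$$

If $U'^{\mathsf T}s$ is replaced by a standard Gaussian vector, the same holds with right side $H(W_U,G)$.

**Lemma B.2.** *In the setting of Proposition 4.3, with probability $1-o(1)$ there is a matrix $U$ with orthonormal columns such that $\max_j\|u_j\|^2\le C(\ln d)^{2r}/d$ and $\|K(I-UU^{\mathsf T})\|_F\le d^{-m(g)}$.*

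### B.2 Proof of Proposition 4.1

**Step 1. A map that changes signs.** Fix a symmetric orthogonal $Q\ne\pm I$. In the mirrored case choose it with $Q\cdot T_m=T_m$. Let $A_0=3I+Q$, whose eigenvalues are $2$ and $4$. For symmetric $A$ near $A_0$, define

$$
Q_A=\operatorname{sign}(A-3I),\qquad \tau(A)=AQ_A.
$$

Both maps are smooth, $Q_{A_0}=Q$, and $\tau$ has the smooth local inverse $X\mapsto|X|$. Also $\|A\pm\tau(A)\|_F>2$ near $A_0$. So no matrix is within distance $1$ of both $FAF^{\mathsf T}$ and $F\tau(A)F^{\mathsf T}$.

**Step 2. Two priors that do not depend on the positions.** Choose $\epsilon\to0$ with $\epsilon\sqrt d\to\infty$. In the mirrored case also require $nd^{2-m}\epsilon^2\to0$, which is possible because $n\ll d^{m-1}$. Let $\pi$ be uniform on the Frobenius ball of radius $\epsilon$ about $A_0$ in the symmetric matrices.

Under hypothesis 0, draw $B$ from $\pi$. Under hypothesis 1, draw it from the image of $\pi$ under $\tau$. Both priors are supported in $\mathcal B$. The first gives positive definite matrices and the second gives indefinite ones.

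Given $Z$, write $J(X)=\hat\Sigma^{1/2}X\hat\Sigma^{1/2}$, so that $K=FJ(B)F^{\mathsf T}$. Near $A_0$, both $J$ and $\tau^{-1}\circ J\circ\tau$ are within $O_P(d^{-1/2})$ of the identity in $C^1$. They move points by $o_P(\epsilon)$ and have Jacobian $1+o_P(1)$. Each therefore changes $\pi$ by $o_P(1)$ in total variation.

Consequently, at a cost of $o(1)$ in the joint law of $(Z,K)$, we may replace the two hypotheses by

$$
K=FAF^{\mathsf T}\qquad\text{and}\qquad K=FAQ_AF^{\mathsf T},
$$

where $A\sim\pi$ is independent of $Z$.

**Step 3. The responses are indistinguishable.** Condition on $(Z,A)$. Apply Lemma B.1 and (2) with $R=r$, $\beta=Cd^{-1/2}$, $D=dUA$ and $U'=UQ_A$. The Hellinger distance for one round is at most

$$
Cd^{1-m/2}\Big(\|M_m(F)-Q_A\cdot M_m(F)\|_F+d^{-1/2}\Big).
$$

The bracket is always $O(1)$. In the mirrored case it is $O_P(\epsilon)$, because $M_m(F)=T_m+O_P(d^{-1/2})$ and $Q_A=Q+O(\epsilon)$.

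In either case $nH^2\to0$ in probability, so the two laws of $Y$ have total variation distance $o_P(1)$. The error probabilities of any test thus sum to at least $1-o(1)$. By Step 1, so do the failure probabilities of any estimator. Averaging over $(Z,A)$ completes the proof. ∎

### B.3 Proof of Proposition 4.3

Take $U$ from Lemma B.2. By joint convexity and $\sigma\ge1$,

$$
H^2(Ks+\xi,\ KUU^{\mathsf T}s+\xi)\le\tfrac14\mathbb E\|K(I-UU^{\mathsf T})s\|^2\le d^{-2m}.
$$

This also holds when $s$ is standard Gaussian. Lemma B.1 and (2), with $D=KU$, now give

$$
H\big(Ks+\xi,\ N(0,K^2+\sigma^2I)\big)\le(\ln d)^Cd^{1-m/2}.
$$

If $K'^2=K^2$, then $\|K'v\|=\|Kv\|$ for every $v$. The same $U$ therefore gives the same bound for $K'$, with the same Gaussian law. Apply the triangle inequality and subadditivity over rounds. ∎

## C Estimation of $K$

### C.1 Sampling breaks every symmetry

Fix $l\ge3$. The compact group $\Gamma=\mathrm O(r)\times\{\pm1\}$ acts isometrically on symmetric tensors of order $l$ by $(Q,e)T=e\,Q\cdot T$. Call $(Q,e)$ *nontrivial* if $Q\ne\pm I$.

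**Lemma C.1.** *The tensors fixed by some nontrivial element form a Lebesgue null set.*

*Proof.* Let $P(T)$ be the $r\times r$ matrix obtained by contracting two copies of $T$ along $l-1$ modes. Its discriminant is a nonzero polynomial in $T$, as the example $T=\sum_a a\,e_a^{\otimes l}$ shows. So $P(T)$ has simple spectrum for almost every $T$. If such a $T$ has $Q\cdot T=\pm T$, then $Q$ commutes with $P(T)$ and hence is symmetric.

The symmetric orthogonal matrices with $p$ negative eigenvalues form a manifold of dimension $p(r-p)$. Fix one with $0<p<r$, and view tensors as polynomials in its eigen-coordinates. Let $a$ index the reversed coordinates and $b$ the others. The monomials $w_aw_b^{l-1}$ and $w_a^3w_b^{l-3}$ change sign. The monomials $w_a^2w_b^{l-2}$ and $w_b^l$ do not.

Each of the two eigenspaces of $T\mapsto Q\cdot T$ therefore has codimension greater than $p(r-p)$. Their union over the manifold is null. ∎

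Rigid distributions satisfying (A.1) exist. Perturb the uniform density on $[-\sqrt3,\sqrt3]^r$ by small multiples of product Legendre polynomials of total degree $l$. This preserves lower moments and moves $T_l$ over an open set.

**Lemma C.2.** *For every $\mathcal D$ in (A.1), every $\varepsilon>0$ and every sequence $b_d\to0$, the following holds with probability $1-o(1)$. Every $(Q,e)\in\Gamma$ with*

$$
\|M_l(F)-e\,Q\cdot M_l(F)\|_F\le b_d/\sqrt d
$$

*has $Q$ within distance $\varepsilon$ of $\{I,-I\}$.*

*Proof.* Write $T=T_l$. Since $\mathcal D$ has a density, no nonzero combination of monomials of degrees $2$ and $l$ is almost surely constant. Thus $(\hat\Sigma,M_l(Z))$ satisfies a nondegenerate central limit theorem. The map $(\Sigma,M)\mapsto\Sigma^{-1/2}\cdot M$ has surjective derivative. Hence

$$
G_d=\sqrt d\,(M_l(F)-T)
$$

converges in law to a nondegenerate Gaussian symmetric tensor $G$.

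Let $\Gamma_T$ be the stabilizer of $T$. Let $\mathcal N$ be the normal space at $T$ to the orbit $\Gamma T$, which is a compact submanifold. The orthogonal projection $\Pi$ onto $\mathcal N$ commutes with $\Gamma_T$. Consider the semialgebraic cone

$$
\mathcal C=\{V\in\mathcal N:\ hV=V\text{ for some nontrivial }h\in\Gamma_T\}.
$$

We claim that $\mathcal C$ is null in $\mathcal N$. Otherwise it has interior points arbitrarily near $0$. The map $(h,V)\mapsto h(T+V)$ on $\Gamma\times\mathcal N$ is a submersion near $(\mathrm{id},0)$, so the image of $\Gamma\times\mathcal C$ would have nonempty interior. Every tensor in that image is fixed by a nontrivial element, contradicting Lemma C.1. Therefore $\Pi G\notin\mathcal C$ almost surely.

By Skorokhod representation, assume $G_d\to G$ almost surely. Suppose the conclusion fails infinitely often, with witnesses $h_d\in\Gamma$. Along a subsequence, $h_d$ converges to a nontrivial $h$, and

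$$
\sqrt d\,(h_dT-T)=G_d-h_dG_d+o(1)\to G-hG.
$$

It follows that $hT=T$ and that $G-hG$ is tangent to the orbit. Then $h\Pi G=\Pi G$, so $\Pi G\in\mathcal C$. This event has probability zero. ∎

### C.2 Proof of Proposition 4.2

All $O_P$ bounds below are uniform over $\mathcal B\times\mathcal G(L,k)$.

**Step 1. The eigenspace and $|A|$.** Condition on $Z$. Each $y_{t,i}/\sqrt d$ is sub-Gaussian with a constant parameter, so every fixed moment of $\|y_t\|/d$ is bounded. Therefore

$$
\Big\|\frac{Y^{\mathsf T}Y}{nd^2}-UA^2U^{\mathsf T}-\frac{\sigma^2}{d^2}I\Big\|_F=O_P(n^{-1/2}).
$$

By the Davis–Kahan theorem, $\|\hat U-UV\|_F=O_P(n^{-1/2})$ for some orthogonal $V$. The remaining estimates and Lemma C.2 are invariant under replacing $(U,A)$ by $(UV,V^{\mathsf T}AV)$, so we suppress $V$.

The vectors $v_t^0=U^{\mathsf T}y_t/d$ are i.i.d. with bounded moments, and

$$
\|v_t-v_t^0\|\le\|\hat U-U\|_F\,\|y_t\|/d.
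$$

Hence each fixed empirical moment or cumulant of the $v_t$ is within $O_P(n^{-1/2})$ of its population value for $v_t^0$. The covariance of $v_t^0$ is $A^2+O(1/d)$, so

$$
\hat S=|A|+O_P(n^{-1/2}+d^{-1}).
$$

Write $A=|A|O_*$ with $O_*$ orthogonal. It remains to show that $\hat O$ approaches $\{O_*,-O_*\}$.

**Step 2. The cumulants.** Put $c_l=\gamma_ld^{1-l/2}$, $\bar c=\max_{3\le l\le m^*}|c_l|$ and $\delta=n^{-1/2}+\bar c/d$. For $l\ge3$, the $l$-th cumulant tensor of $v_t^0$ is $c_l\,A\cdot M_l(F)$.

Under either hypothesis of the proposition, $n\ge d$ eventually. Thus $\|\hat F-F\|_F=O_P(\sqrt{d/n})=O_P(1)$, and the rows of $\hat F$ are uniformly $O_P(1)$. By Cauchy–Schwarz, $M_l(\hat F)=M_l(F)+O_P(n^{-1/2})$. Combining these facts,

$$
\hat C_l=c_l\,O_*\cdot M_l(\hat F)+O_P(\delta).
$$

The net point nearest to $O_*$ then shows that $\Psi(\hat O)=O_P(\delta)$.

**Step 3. The signs.** Take $l$ with $|c_l|=\bar c$. For some scalar $b$,

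$$
\|c_l\,O_*\cdot M_l(\hat F)-b\,\hat O\cdot M_l(\hat F)\|_F=O_P(\delta).
$$

The two rotated tensors have equal norms, so changing $|b|$ to $|c_l|$ at most doubles the left side. With $Q=O_*^{\mathsf T}\hat O$ and a suitable sign $e$, we obtain

$$
\|M_l(F)-e\,Q\cdot M_l(F)\|_F=O_P\big(n^{-1/2}/\bar c+d^{-1}\big).\tag{3}
$$

For fixed $g$ and large $d$, we have $l=m$ and $\bar c=|\gamma_m|d^{1-m/2}$.

- If $n\gg d^{m-1}$, then (3) is $o_P(d^{-1/2})$, and Lemma C.2 shows that $Q$ approaches $\{I,-I\}$.
- If $n\gg d^{m-2}$, then (3) gives $\|T_m-e\,Q\cdot T_m\|_F=o_P(1)$. For rigid $\mathcal D$, compactness of $\Gamma$ gives the same conclusion.

Finally, $\max_{3\le l\le m^*}|\gamma_l|$ is positive and continuous on the compact set $\mathcal G(L,k)$. Hence $\bar c\ge cd^{1-m^*/2}$ uniformly. Applying Lemma C.2 to each of the finitely many $l$ proves the uniform statement. ∎

### C.3 Proof of Proposition 4.6

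By compactness, there is a finite $\mathcal F\subset\mathcal G(L,k)$ such that $\max_{f\in\mathcal F}\mathbb E[fg]\ge1/2$ for every $g$ in the class. Compute $\hat U$ and $\hat S$ from the first half of the rounds. Step 1 of App. C.2 applies because it did not use $n\ge d$.

On the second half, let $D_f$ be the average of $v_t\big(\hat U^{\mathsf T}f(x_t)\big)^{\mathsf T}$. Conditionally on $Z$ and the first half, the summands are independent, have bounded second moments, and have mean $\mathbb E[fg]\,\hat U^{\mathsf T}K\hat U/d$. So

$$
D_f=\mathbb E[fg]\,A+O_P(n^{-1/2}).
$$

Choose the $D_f$ of largest Frobenius norm. It has $|\mathbb E[fg]|\ge1/2-o_P(1)$, so its orthogonal polar factor is $\hat O=\pm O_*+O_P(n^{-1/2})$. Return $\hat F\hat S\hat O\hat F^{\mathsf T}$. ∎

## D The hardest $g(\cdot)$

### D.1 Background

Let $\phi$ be the standard Gaussian density and $\mathrm{He}_j$ its monic orthogonal polynomials. Put $p_j=\mathrm{He}_j/\sqrt{j!}$, and let $\omega_N$ be the largest zero of $\mathrm{He}_N$. In this appendix $N$ is large and constants depend only on $k$. We use three classical facts.

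- *Largest zero* [15, §6.32]. We have $\omega_N^2/2=2N-(2^{2/3}a_1+o(1))(2N)^{1/3}$.
- *Chebyshev–Markov–Stieltjes* [16, §2.5]. If a law has the standard Gaussian moments through order $2N-2$, then its distribution function at $t$ differs from the Gaussian one by at most $1/\sum_{j<N}p_j(t)^2$.
- *Markov–Lukács* [15, §1.21]. A polynomial of degree $2N-2$ that is nonnegative on $[-a,a]$ equals $P^2+(a^2-t^2)R^2$, with $\deg P\le N-1$ and $\deg R\le N-2$.

**Lemma D.1.** *If $\nu$ has the standard Gaussian moments through order $2N-2$, then*

$$
\nu(\{|s|\ge t\})\le CN^{3/2}e^{-t^2/2}\qquad\text{for }0\le t\le\sqrt{4N-6}.
$$

*Proof.* We use Sonin's monotonicity argument. The function $w=p_{N-1}e^{-t^2/4}$ solves $w''+qw=0$, where $q=N-\frac12-\frac{t^2}4\ge1$ on the stated range. The quantity $E=w^2+(w')^2/q$ has derivative $t(w')^2/(2q^2)\ge0$.

The identities $p_{2j}(0)^2=\binom{2j}{j}4^{-j}$ and $p_j'=\sqrt j\,p_{j-1}$ give

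$$
cN^{-1/2}\le E(0)\le E(t)\le CN\big(p_{N-1}(t)^2+p_{N-2}(t)^2\big)e^{-t^2/2}.
$$

Apply the Chebyshev–Markov–Stieltjes inequality at $\pm t$. By continuity of its bound, it also applies to left limits of the distribution function. ∎

### D.2 Proof of Proposition 4.4

**Step 1. Many vanishing cumulants force a large Lipschitz constant.** Let $g\in\mathcal G(L,k)$ and $N=\lfloor m(g)/2\rfloor$. Then $s=g(x)$ has Gaussian moments through order $2N-1$. For $P(t)=\mathrm{He}_N(t)/(t-\omega_N)$, orthogonality gives

$$
\mathbb E[(s-\omega_N)P(s)^2]=0,\qquad \mathbb EP(s)^2>0.
$$

Hence $\max g\ge\omega_N$. Within distance $1/(L\omega_N)$ of a maximizer, $g\ge\omega_N-1/\omega_N$. By Lemma D.1,

$$
c\min\{1,(L\omega_N)^{-k}\}\le\Pr[s\ge\omega_N-1/\omega_N]\le CN^{3/2}e^{-\omega_N^2/2}.
$$

Therefore

$$
k\ln L\ge\omega_N^2/2-C\ln N.\tag{4}
$$

In particular, $m^*(L,k)$ is finite.

**Step 2. A moment-matching law without gaps.** Given $N$, put $a^2=\omega_N^2+1$. On polynomials of degree at most $2N-2$, define

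$$
\Lambda(p)=\int_{\mathbb R}p\phi-a^{-2}\int_{-a}^ap\phi.
$$

We claim that $\Lambda(p)\ge0$ whenever $p\ge0$ on $[-a,a]$. By continuity, assume $p$ has degree exactly $2N-2$, and write $p=P^2+(a^2-t^2)R^2$.

Multiplication of $R$ by $t$ is represented by the $N\times N$ Hermite Jacobi matrix, whose eigenvalues are the zeros of $\mathrm{He}_N$. Thus $\|tR\|\le\omega_N\|R\|$ in $L^2(\phi)$. It follows that

$$
\int_{\mathbb R}p\phi\ge\|P\|^2+\|R\|^2\ge a^{-2}\int_{-a}^ap\phi,
$$

which proves the claim.

By the Riesz extension and representation theorems, $\Lambda$ is integration against a positive measure on $[-a,a]$. Add $a^{-2}\phi(t)\,dt$ on this interval, and call the sum $\nu$. Then $\nu$ is a probability law on $[-a,a]$ with Gaussian moments through order $2N-2$, and it dominates $a^{-2}\phi(t)\,dt$ there.

**Step 3. Realizing the law by a monotone link.** Let $\mathsf q$ be the quantile function of $\nu$. By the domination in Step 2, $\mathsf q$ is Lipschitz and $\mathsf q'(u)\le a^2/\phi(\mathsf q(u))$ almost everywhere. Since $a^2\le4N-6$ for large $N$, Lemma D.1 gives

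$$
\min(u,1-u)\le CN^{3/2}e^{-\mathsf q(u)^2/2}.
$$

Let $V$ be the distribution function of $x_1+\dots+x_k$. Near its left endpoint, $V(t)$ is proportional to $(t+k)^k$. By symmetry and boundedness of $V'$, we have $V'\le C\min(V,1-V)^{1-1/k}$. Define

$$
g(x)=\mathsf q\big(V(x_1+\dots+x_k)\big).
$$

This link has law $\nu$. So it has mean zero, variance one and $m(g)\ge2N-1$. Almost everywhere,

$$
\|\nabla g\|\le Ca^2e^{g^2/2}\big(N^{3/2}e^{-g^2/2}\big)^{1-1/k}\le CN^{5/2}e^{a^2/(2k)}.
$$

Hence $g\in\mathcal G(L,k)$ whenever

$$
k\ln L\ge\omega_N^2/2+C\ln N.\tag{5}
$$

Substitute the expansion of $\omega_N^2$ into (4) and (5), and solve for $2N$. The two resulting bounds on $m^*$ agree up to $o((k\ln L)^{1/3})$ and give the stated formula. ∎

## E Additional proofs and calculations

### E.1 Proof of Lemma B.1

Note that $1\le R\le d\beta^2\le(\ln d)^{O(1)}$. Here $\phi$ is the standard Gaussian density on $\mathbb R^R$. Call a quantity *negligible* if it is smaller than every fixed power of $1/d$.

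**Step 1. Decay of the characteristic function.** A Lipschitz function has zero gradient almost everywhere on the preimage of a null set. Since $g$ is nonconstant, its law therefore has a nonzero absolutely continuous part. Together with $\operatorname{Var}g=1$ and the Riemann–Lebesgue lemma, this gives $|\mathbb Ee^{iug(x)}|\le e^{-c\min(u^2,1)}$.

We have $\sum_j\langle u_j,t\rangle^2=\|t\|^2$, and each summand is at most $\beta^2\|t\|^2$. So the characteristic function $\chi$ of $W_U$ satisfies

$$
|\chi(t)|\le\exp\big(-c\min(\|t\|^2,\beta^{-2})-\eta^2\|t\|^2/4\big).\tag{6}
$$

**Step 2. A Hermite expansion.** For $\zeta\in\mathbb C^R$, put

$$
\psi(\zeta)=\sum_{l\ge m}\frac{\gamma_l}{l!\,(1+\eta^2)^{l/2}}\sum_j(u_j^{\mathsf T}\zeta)^l.
$$

Boundedness of $g$ gives $|\gamma_l|\le C^ll!$. Also $\sum_j|u_j^{\mathsf T}\zeta|^l\le\beta^{l-2}\|\zeta\|^l$. On the ball $\|\zeta\|\le\rho:=d^{1/7}$, the series therefore converges and $|\psi|\le C\beta\rho^3\le1$. For real $t$ in this ball, $\chi(t)=e^{-\|t\|^2/2+\psi(it)}$.

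Expand $e^\psi=\sum_{l\ge0}q_l$ into homogeneous polynomials. Cauchy's estimate gives $|q_l(\zeta)|\le e(\|\zeta\|/\rho)^l$.

Form $h_l$ from $q_l$ by replacing each monomial $\zeta^\alpha$ with $\prod_i\mathrm{He}_{\alpha_i}$. Then $\phi h_l$ has Fourier transform $e^{-\|t\|^2/2}q_l(it)$. For a standard complex Gaussian vector $\zeta$, the monomials $\zeta^\alpha$ are orthogonal with squared norms $\alpha!$, just as the Hermite products are in $L^2(\phi)$. Since $\mathbb E\|\zeta\|^{2l}\le(R+l)^l$,

$$
\|h_l\|_{L^2(\phi)}=\big(\mathbb E|q_l(\zeta)|^2\big)^{1/2}\le(R+l)^{l/2}\sup_{\|\zeta\|\le1}|q_l(\zeta)|.\tag{7}
$$

Let $N=\lceil R\ln d\rceil$. For large $d$ and $1\le l\le N$, it follows that $\|h_l\|_{L^2(\phi)}\le d^{-l/8}$.

**Step 3. Approximation in $L^1$.** Let $p$ be the density of $W_U$. Apply Fourier inversion to $p-\phi\sum_{l\le N}h_l$, and split the integral at $\|t\|=d^{1/14}$.

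The inner part is at most $Cd^{-N/14}$, by Cauchy's estimate. In the outer part, (6) bounds the contribution of $\chi$ by $e^{-cd^{1/7}}(4\pi/\eta^2)^{R/2}$. The polynomial term contributes at most $C^R(N+1)e^{-cd^{1/7}}$, because $(\|t\|/\rho)^l\le e^{\|t\|}$ for $l\le N$. As $R$ and $N$ are polylogarithmic,

$$
\Big\|p-\phi\sum_{l\le N}h_l\Big\|_\infty\le Cd^{-N/14}.
$$

The cube $[-\ln d,\ln d]^R$ has volume $(2\ln d)^R$, so the $L^1$ error on it is negligible. Outside the cube, $p$ has negligible mass because the coordinates of $W_U$ are sub-Gaussian. The approximation has negligible absolute mass there by Cauchy–Schwarz.

Now drop the terms with $l>16m$, and put $h=\sum_{1\le l\le16m}h_l$. We obtain

$$
\|p-\phi(1+h)\|_1\le Cd^{-2m}.\tag{8}
$$

**Step 4. From $L^1$ to Hellinger distance.** Define $p',h',\psi'$ in the same way for $U'$. The polynomials $h,h'$ have bounded degree and $L^2(\phi)$ norm $O(d^{-1/8})$. By Gaussian hypercontractivity, each fixed $L^q(\phi)$ norm has the same order. Markov's inequality then shows that the complement of $\mathcal E=\{|h|\le\frac12,\ |h'|\le\frac12\}$ has negligible Gaussian measure. So (8) also holds for $\phi(1+h)\mathbf 1_{\mathcal E}$, and likewise for $p'$.

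Use $(\sqrt a-\sqrt b)^2\le|a-b|$ for the two approximation errors. On $\mathcal E$, use $|\sqrt{1+h}-\sqrt{1+h'}|\le|h-h'|$. This gives

$$
H(W_U,W_{U'})\le\|h-h'\|_{L^2(\phi)}+Cd^{-m}\le CR^C\sup_{\|\zeta\|\le1}|\psi-\psi'|+Cd^{-m}.
$$

The second inequality applies (7) and Cauchy's estimate to $e^\psi-e^{\psi'}$.

On the unit ball, the degree-$m$ term of $\psi-\psi'$ is at most a constant times the tensor norm in the lemma. The higher terms total $O(\beta^{m-1})$, and $d^{-m}\le\beta^{m-1}$. This proves the second bound. Taking $p'=\phi$ and $\psi'=0$, with $|\psi|\le C\beta^{m-2}$ on the unit ball, proves the first. ∎

### E.2 Proof of Lemma B.2

Let $\mathcal Z$ be the support of $\mathcal D$, and fix a cube containing it. By analyticity and compactness, the functions $\kappa(z,\cdot)$ with $z\in\mathcal Z$ extend to a common complex neighborhood of the cube with a common bound. Their product Chebyshev expansions therefore give polynomials of degree at most $N$ with uniform error $Ce^{-cN}$.

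Take $N=O(\ln d)$ so that this error is at most $d^{-m-1}$. Let $U$ be an orthonormal basis for the vectors $(P(z_j))_{j\le d}$ with $\deg P\le N$. Approximating each row of $K$ gives $\|K(I-UU^{\mathsf T})\|_F\le d^{-m}$.

The Markov inequality for convex bodies [17] states that $\sup_{\mathcal Z}\|\nabla P\|\le CN^2\sup_{\mathcal Z}|P|$. Hence $|P|$ is at least half its maximum on a copy of $\mathcal Z$ shrunk by a factor $c/N^2$ about a maximizer. This gives

$$
\sup_{\mathcal Z}P^2\le CN^{2r}\,\mathbb EP(z)^2.
$$

Equivalently, a vector $b(z)$ of orthonormal basis polynomials satisfies $\|b(z)\|^2\le CN^{2r}$. By the matrix Chernoff bound [18], $\frac1d\sum_jb(z_j)b(z_j)^{\mathsf T}\succeq\frac12I$ except with probability at most $(N+1)^re^{-cd/N^{2r}}$. On that event,

$$
\|u_j\|^2=b(z_j)^{\mathsf T}\Big(\sum_ib(z_i)b(z_i)^{\mathsf T}\Big)^{-1}b(z_j)\le 2CN^{2r}/d.\qquad∎
$$
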